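\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tE}{\tilde E}
\newcommand{\tQ}{\tilde Q}
\newcommand{\tZ}{\tilde Z}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Rank}{\mathrm{Rank}}

\begin{document}

\title{Identification of Nonlinear Measurement Error Models\\ with No Injective Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves a continuous counterpart of Kruskal's theorem for models in which no measurement is injective, the $L$ latent factors may be dependent, and the errors are nonadditive and nonclassical. Measurement $i$ depends on a $K_i$-dimensional linear signal through an unknown conditional distribution, which is assumed to admit unbiased estimators of smooth or polynomial functions of that signal. Three measurements identify the model up to relabeling if the loading matrices have independent null spaces and the latent log density has a nondegenerate three-way interaction. For loadings in general position this allows $K_1+K_2+K_3\ge 2L$. For generic latent densities, under a centering condition, the exact requirement is weaker: the stacked loadings must keep full column rank when any one measurement is deleted. Three $K$-dimensional signals then identify up to $2K$ factors, and $L+1$ scalar signals identify $L$ factors. Counterexamples show that this rank condition is necessary, that Kruskal's inequality is not sufficient, and that identification can fail for a whole class of densities when just one measurement is injective.
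\end{abstract}

\section{Introduction}

Skills, preferences and health have many dimensions, and one test or survey module typically responds to only a few combinations of them. Such a measurement is not injective: different distributions of the latent vector give it the same distribution. Its error is also seldom classical, because bias and spread vary with the quantity being measured. When the latent variable takes finitely many values, neither difficulty is fatal, since the theorem of \citet{Kruskal} gives uniqueness without any matrix of full rank \citep{AMR}. \citet{Hu} poses the problem of finding a continuous counterpart. He dispenses with injectivity in linear models with independent factors and additive independent errors. His nonlinear result still needs independent factors, one measurement of full rank, and a high-level uniqueness assumption.

This paper solves the problem for a nonparametric class of models of the form $X^i=g_i(M^iX^*,\varepsilon^i)$. The loadings $M^i$, the functions $g_i$ and all distributions are unknown. The proof turns the directions that a measurement misses into a source of information. Integration by parts along such a direction yields a conditional moment restriction on the other measurements, which every observationally equivalent model must also satisfy. These restrictions reduce the comparison of two models to a linear system of differential equations. The system involves only the true loadings and the true latent density, so the unknown error distributions drop out.

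There are two main results. Theorem \ref{thm:three} treats three measurements under an explicit condition on the latent density. For loadings in general position it covers all non-injective dimensions allowed by Kruskal's inequality, and it needs no normalization. Theorem \ref{thm:sharp} and Proposition \ref{prop:rank} give the exact rank condition for generic densities and any number of non-injective measurements. The condition is that the signals still determine the latent vector after any one of them is removed. In both theorems uniqueness is global, and the competing model may have any dimension and need not have a density.

Three lines of earlier work are closest. The first allows nonclassical errors but assumes that two measurements are injective for the whole latent vector \citep{HS}. The second avoids injectivity by assuming additive independent errors \citep{BR,BenMoshe,GLL,Hu}. The third recovers latent variables from unknown nonlinear transformations of partial views observed without noise \citep{LF,Yao}. Several ideas in the proofs are borrowed. \citet{LF} exploit linear dependence among the signals. \citet{BKW} use derivations of a finite tensor to detect, and show essentially unique, a basis in which it is supported on an intersection of hyperplanes. The linear system below is an infinite-dimensional relative of their equations. The integration by parts is Stein's identity, Corollary \ref{cor:indep} uses the Darmois--Skitovich elimination, and genericity is formulated as in \citet{HSY}.

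The results have limitations. The signals must be linear in some coordinates of the latent space. The true measurements must satisfy a condition stronger than completeness, which admits Gaussian errors only when the latent log density is a polynomial. The exceptional null set in Theorem \ref{thm:sharp} is not described explicitly. Finally, the theorems do not contain those of \citet{Hu}, whose stronger restrictions on factors and errors permit, for example, three identical loading matrices.

Section 2 sets out the model and Section 3 derives the moment restrictions. Section 4 treats three measurements, and Section 5 gives the sharp rank condition. Section 6 summarizes, and the Appendix contains the proofs.

\section{A nonlinear measurement model and injectivity}

Let $X^*\in\R^L$ be latent. We observe $J\ge3$ random vectors
\begin{equation}\label{eq:model}
X^i=g_i(Z^i,\varepsilon^i),\qquad Z^i=M^iX^*\in\R^{K_i},\qquad i=1,\dots,J,
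\end{equation}
where $X^*,\varepsilon^1,\dots,\varepsilon^J$ are independent, $g_i$ is measurable, and $M^i$ has full row rank. We call $Z^i$ the \emph{signal} of measurement $i$. Any conditional distribution of $X^i$ given $Z^i$ can be written in this way. In density notation, the model says
\[
p(X^1,\dots,X^J)=\int \prod_{i=1}^J p(X^i\mid M^iX^*)\,p(X^*)\,dX^*.
\]
Let $N_i$ be the null space of $M^i$. If $K_i<L$, moving latent mass along $N_i$ leaves the distribution of $X^i$ unchanged, so the operator $L_{X^i|X^*}$ taking $p_{X^*}$ to $p_{X^i}$ is not injective.

Write $M$ for the stack of all loading matrices, $M^{-i}$ for the stack without $M^i$, and $Z=MX^*$. Put $Q_i\phi(z^i)=E[\phi(X^i)\mid Z^i=z^i]$. A \emph{structure} consists of $L$, the loadings, the distribution of $X^*$, and the conditional distributions $Q_i$.

\begin{definition}
A structure is \textbf{admissible} if
\begin{equation}\label{eq:rank}
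\Rank(M^{-i})=L\quad\text{for every } i,
\end{equation}
and each measurement is complete for its own signal: if $h(Z^i)$ is square integrable and $E[h(Z^i)\mid X^i]=0$, then $h(Z^i)=0$.
\end{definition}

A \emph{rival} is any structure that generates the true distribution of $(X^1,\dots,X^J)$. Its components carry a tilde. Some restriction on rivals is unavoidable. Condition \eqref{eq:rank} rules out the empty explanation $\tZ^i=X^i$, and completeness rules out signals with irrelevant components.

\begin{definition}
Two structures are \textbf{equivalent} if there are measurable maps $h_i$, each one-to-one on a set of probability one, such that $(h_i(Z^i),X^i)_{i\le J}$ in the first has the same distribution as $(\tZ^i,X^i)_{i\le J}$ in the second.
\end{definition}

This relabeling corresponds to the permutation in Kruskal's theorem. If both structures obey the normalization $E[X^i\mid Z^i]=Z^i$, then each $h_i$ is the identity. In that case $p(Z)$ and every $p(X^i\mid Z^i)$ are determined exactly.

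An \emph{unbiased estimator} of $f(Z^i)$ will mean a statistic $\phi(X^i)$ with finite moments of all orders such that $Q_i\phi=f$ almost surely. Let $C_b^\infty$ be the smooth functions that are bounded together with each derivative. The following is imposed on the true structure only.

\begin{assumption}\label{as:reg}
$X^*$ has density $p=e^{\psi}$ on $\R^L$, and one of two cases applies:
\begin{enumerate}
\item[(S)] $\psi$ is smooth, and $\cB_i=C_b^\infty(\R^{K_i})$;
\item[(P)] $\psi$ is a polynomial, $Ee^{c|X^*|}<\infty$ for some $c>0$, and $\cB_i$ is the space of polynomials on $\R^{K_i}$.
\end{enumerate}
For each $i$, every $f\in\cB_i$ has an unbiased estimator, and the set of all these estimators is dense in $L^2(X^i)$.
\end{assumption}

The estimators need not be known. Since $\cB_i$ is dense in $L^2(Z^i)$, the assumption implies completeness.

Case (S) includes additive errors with independent standard Laplace entries, with estimator $\prod_k(1-\partial_k^2)f$. It also includes errors whose bias and spread are unknown functions of the signal. Let $X^i$ be the position, at an independent unit exponential time, of a diffusion started at $Z^i$ with arbitrary drift and volatility in $C_b^\infty$. If $\mathcal G$ is its generator, then $f-\mathcal Gf$ estimates $f$. These estimators are dense because $C_c^\infty$ is a core for $\mathcal G$ \citep[Chapter 8]{EK}. In either example the result may then be misreported, according to an arbitrary kernel, with probability at most some constant below $1/2$. That step is inverted by a Neumann series. It may finally be passed through any unknown one-to-one transformation.

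Case (P) includes all classical errors with an exponential moment, Gaussian errors among them. It also includes $X^i=Z^i+(s_0+s_1(Z^i)^2)^{1/2}\varepsilon^i$, with $s_0,s_1>0$, a sub-Gaussian scalar signal and a normal $\varepsilon^i$. In these examples $Q_i$ is triangular on polynomials with nonzero diagonal, and polynomials are dense in $L^2(X^i)$.

\section{Identification of moment restrictions}

Assume \eqref{eq:rank}. The vector $Z$ lies in $\mathcal Z=\R^{K_1}\times\dots\times\R^{K_J}$ and is concentrated on the subspace $H=M\R^L$. Define
\[
H_i=\{z\in\mathcal Z: z^{-i}\in M^{-i}\R^L\}\supset H,
\]
and let $H^\perp$ and $H_i^\perp$ be the linear forms vanishing on these subspaces. Choose linear maps $\rho_i:\mathcal Z\to\R^L$ that depend only on $z^{-i}$ and satisfy $\rho_iM=I$. Thus $\rho_i$ reconstructs the latent vector without using signal $i$. Put $\psi_i=\psi\circ\rho_i$. For $v\in\R^L$, the symbol $\partial_v$ means differentiation in direction $v$ on $\R^L$ and in direction $Mv$ on $\mathcal Z$.

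The test functions $\cA$ on $\mathcal Z$, and $\cA_i$ on $\R^{K_i}$, are the compactly supported smooth functions in case (S) and the polynomials in case (P). Complex values are allowed. A \emph{functional} is a Schwartz distribution in case (S) and any linear form on $\cA$ in case (P). As usual, $(hT)(F)=T(hF)$ and $(\partial_vT)(F)=-T(\partial_vF)$. We say that $T$ has \emph{type $i$} if
\begin{equation}\label{eq:type}
\ell T=0\quad(\ell\in H_i^\perp),\qquad\qquad
\partial_\alpha T=(\partial_\alpha\psi_i)T\quad(\alpha\in N_i).
\end{equation}

Given a rival, take an unbiased estimator $\phi$ of $f\in\cB_i$ in the true structure and set $U_if=\tQ_i\phi(\tZ^i)$. This is what the same statistic estimates according to the rival.

\begin{lemma}\label{lem:transfer}
Let the true structure satisfy Assumption \ref{as:reg} and \eqref{eq:rank}, and let the rival be admissible.
\begin{enumerate}
\item $U_i$ is well defined and linear. The map $\prod_jf_j\mapsto\prod_jU_jf_j$ extends to a linear map $U$ from $\cA$ into every $L^r(\tilde X^*)$, $r<\infty$, continuous in case (S), and $\tE[UF]=E[F(Z)]$. The same construction gives a map $U_{-i}$ on test functions of $z^{-i}$.
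\item For every bounded $\phi$ there are $f_n\in\cA_i$ with $f_n\to Q_i\phi$ in $L^2(Z^i)$ and $U_if_n\to\tQ_i\phi$ in $L^2(\tZ^i)$. In particular, $U_i\cA_i$ is dense in $L^2(\tZ^i)$.
\item If $\theta$ is a function of $\tZ^i$ with finite moments of all orders, then $T_\theta(F)=\tE[\theta\,UF]$ has type $i$.
\end{enumerate}
\end{lemma}
\noindent\textbf{Proof}: See the Appendix.

\medskip
By \eqref{eq:rank}, the rival's signals are linearly dependent. Each dependence gives functionals of different types that sum to zero. We will show that such functionals are annihilated by $H^\perp$, and that this forces the rival to be a relabeling of the truth.

\section{Identification from three non-injective measurements}

In this section $J=3$. The null spaces are \emph{independent} if the sum $N_1+N_2+N_3$ is direct. This implies \eqref{eq:rank}. For loadings in general position it holds exactly when
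\begin{equation}\label{eq:2L}
K_1+K_2+K_3\ge2L,
\end{equation}
whereas Kruskal's inequality requires $2L+2$ on the right.

For $\{i,j,k\}=\{1,2,3\}$, let $\mathcal D_i$ be the span of the operators $\partial_\beta\partial_\gamma\partial_{v_1}\cdots\partial_{v_r}$ with $\beta\in N_j$, $\gamma\in N_k$, $r\ge0$ and $v_1,\dots,v_r\in N_j+N_k$. The numbers $D\psi(x)$, $D\in\mathcal D_i$, describe the local dependence between the directions missed by measurements $j$ and $k$. We require this dependence to vary along the directions missed by measurement $i$.

\begin{assumption}\label{as:int}
For every $i$, every $x$ and every nonzero $\alpha\in N_i$, there are $D,D'\in\mathcal D_i$ with
\[
D\psi(x+\alpha)\ne D\psi(x)\qquad\text{and}\qquad \partial_\alpha D'\psi(x)\ne0.
\]
In case (P) this is required for complex $x$ and $\alpha$ as well.
\end{assumption}

\begin{theorem}\label{thm:three}
Suppose that the true structure has independent null spaces and satisfies Assumptions \ref{as:reg} and \ref{as:int}. Then every admissible rival with independent null spaces is equivalent to it.
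\end{theorem}
\noindent\textbf{Proof}: See the Appendix.

\medskip
Independent factors can supply the interaction, because the null spaces generally cut across the factor axes. Call a factor \emph{aperiodic} if its log density is real analytic and has no derivative that is periodic or constant. Logistic, Student and Gumbel factors are aperiodic, while normal factors are not.

\begin{corollary}\label{cor:indep}
Let $1\le K_i<L$ satisfy \eqref{eq:2L}. Suppose that the factors are independent and that at least $\max_i(L-K_i)$ of them are aperiodic. For Lebesgue-almost all loading matrices, Assumption \ref{as:reg}(S) then implies the conclusion of Theorem \ref{thm:three}.
\end{corollary}
\noindent\textbf{Proof}: See the Appendix.

\subsection{An illustration}

Let $L=3$, and let each measurement miss one factor:
\[
X^1=g_1(X_2^*,X_3^*,\varepsilon^1),\quad X^2=g_2(X_1^*,X_3^*,\varepsilon^2),\quad X^3=g_3(X_1^*,X_2^*,\varepsilon^3).
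\]
Every loading matrix has a zero column, so every Kruskal rank is zero. No factor is measured three times. Take
\[
p(x)\propto\exp(x_1x_2x_3-x_1^4-x_2^4-x_3^4).
\]
Then $\partial_j\partial_k\psi=x_i$, so Assumption \ref{as:int} holds over both the real and the complex numbers. The structure is therefore identified if its three measurements are of the kinds described for case (S), and also if its errors are Gaussian. The analyst need not know which description applies.

\subsection{The role of the interaction}

The condition on the density cannot be omitted.

\begin{proposition}\label{prop:int}
Let the null spaces be independent with $N_1\ne0$, and let $X^i=Z^i+\varepsilon^i$, where all error entries are independent standard Laplace variables. Suppose that either
\begin{enumerate}
\item[(a)] $X^*$ is standard normal and the null spaces are mutually orthogonal, or
\item[(b)] $N_3=0$ and $\nabla\psi\in C_b^\infty$.
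\end{enumerate}
Then there is a non-equivalent admissible rival with the same loadings. It satisfies Assumption \ref{as:reg}(S), and its signals have unbiased estimators.
\end{proposition}
\noindent\textbf{Proof}: See the Appendix.

\medskip
In (a), let the null spaces be spanned by three orthonormal vectors with no zero entry. Each Kruskal rank is then $L-1$, so Kruskal's inequality holds for $L\ge5$, yet identification fails. Part (b) shows that a single injective measurement can be a handicap. If $N_3=0$, then $\mathcal D_1=\{0\}$ and no density satisfies Assumption \ref{as:int}. A measurement that may depend on every latent direction can absorb a change in another measurement's error distribution.

\section{General loadings: A sharp rank condition}

We now allow any $J\ge3$ and any loadings satisfying \eqref{eq:rank}. Two signals need no longer have any component in common.

\begin{definition}
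A rival is \textbf{centered} if each coordinate of $\tZ^i$ has an unbiased estimator $\chi(X^i)$ in the rival whose true conditional mean $Q_i\chi$ is smooth in case (S), or a polynomial in case (P). In case (P) we also require $\tE e^{c|\tilde X^*|}<\infty$ for some $c>0$.
\end{definition}

Subject to the moment conditions, this holds with $\chi$ a coordinate of $X^i$ if errors have conditional mean zero in both structures. In general $\chi$ is unknown, so the measurement scale may be nonlinear.

\begin{theorem}\label{thm:sharp}
There is an integer $d=d(J,L)$ with the following property. Fix loadings with $K_i<L$ for all $i$ and
\[
\Rank(M^{-i})=L\quad\text{for all } i.
\]
Fix smooth functions $\psi^0$ and $w>0$ on $\R^L$. In case (P), take $\psi^0$ polynomial and $w=1$. Then, for Lebesgue-almost every polynomial $\pi$ of degree at most $d$, every structure that has these loadings, has density
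\[
p\propto\exp(\psi^0+w\pi),
\]
and satisfies Assumption \ref{as:reg} is equivalent to each of its centered admissible rivals.
\end{theorem}
\noindent\textbf{Proof}: See the Appendix.

\medskip
The exceptional set does not depend on the measurement distributions. With $w=e^{-|x|^2}$, every smooth log density is a uniform limit of log densities covered by the theorem. The rank condition is also necessary, even when the loadings are known.

\begin{proposition}\label{prop:rank}
Suppose that Assumption \ref{as:reg}(S) holds with $\psi$ Lipschitz, and that $\Rank(M)=L>\Rank(M^{-i})$ for some $i$. Then there is a non-equivalent rival with the same loadings that satisfies Assumption \ref{as:reg}(S). It is centered whenever the true signals have unbiased estimators.
\end{proposition}
\noindent\textbf{Proof}: See the Appendix.

\medskip
If $\Rank(M)<L$, some direction of $X^*$ does not affect the data at all. Hence, for non-injective measurements in case (S), loadings in general position and generic Lipschitz log densities, the latent vector is identified among centered structures exactly when
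\begin{equation}\label{eq:count}
L\le K_1+\dots+K_J-\max_iK_i.
\end{equation}
Consider three 7-dimensional signals. The bound in Corollary 1 of \citet{Hu}, for additive independent errors, allows 9 factors. Theorem \ref{thm:three} allows 10, and \eqref{eq:count} allows 14. In the smallest case, scalar measurements of $X_1^*$, $X_2^*$ and $X_1^*+X_2^*$ generically identify the bivariate latent distribution and all three nonclassical error distributions.

\section{Summary}

A continuous latent vector can be recovered from nonlinear, nonclassical measurements even when each of them misses some latent directions. What replaces injectivity is redundancy among the signals, together with enough interaction in the latent density. For three measurements with independent null spaces, the interaction can be checked by differentiating the log density. For generic densities, the necessary and sufficient redundancy is that any one signal can be deleted. Two natural next problems are estimation and the treatment of signals that no change of latent coordinates makes linear.

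\section{Appendix}

\subsection{Proof of Lemma \ref{lem:transfer}}

In any admissible structure, the following holds for $h\in L^2(X^*)$:
\begin{equation}\label{eq:C}
E\Big[h\prod_{j\ne i}Q_j\phi_j\Big]=0\ \text{ for all bounded }\phi_j\quad\Longrightarrow\quad h=0.
\end{equation}
Indeed, completeness makes the bounded functions $Q_j\phi_j$ dense in $L^2(Z^j)$. We may replace them, one at a time, by arbitrary bounded functions of $Z^j$. By \eqref{eq:rank}, $Z^{-i}$ determines $X^*$, so $h=0$.

\emph{Part 1.} Let $\phi$ estimate $f\in\cB_i$ and put $u=\tQ_i\phi$. Computing $E[\phi\prod_{j\ne i}\phi_j]$ in both structures gives
\begin{equation}\label{eq:char}
\tE\Big[u\prod_{j\ne i}\tQ_j\phi_j\Big]=E\Big[f\prod_{j\ne i}Q_j\phi_j\Big]\quad\text{for all bounded }\phi_j.
\end{equation}
By \eqref{eq:C}, this has at most one solution $u\in L^2$. So $U_i$ is well defined and linear, and $U_i1=1$. By Jensen's inequality, $U_if$ has all moments.

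In case (S), \eqref{eq:char} shows that $U_i:C_b^\infty\to L^r$ has a closed graph for $2\le r<\infty$, so it is continuous. H\"older's inequality and the Schwartz kernel theorem then give the continuous extensions $U$ and $U_{-i}$. In case (P) the extensions are algebraic. For product functions, $\tE[UF]=E[F(Z)]$ because both sides are the mean of the same product of estimators. This identity, and $U(f(z^i)G(z^{-i}))=U_if\cdot U_{-i}G$, extend by linearity and continuity.

\emph{Part 2.} The estimators are dense, and $Q_i$ and $\tQ_i$ are contractions on $L^2$. So the claim holds with $f_n\in\cB_i$, which settles case (P). In case (S), take $c\in C_c^\infty$ equal to one near zero and put $c_n(z)=c(z/n)$. For $f\in C_b^\infty$, the sequence $c_nf$ is bounded in $C_b^\infty$, so $U_i(c_nf)$ is bounded in $L^2$. Every weak limit point solves \eqref{eq:char}. Hence
\begin{equation}\label{eq:weak}
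U_i(c_nf)\to U_if\quad\text{weakly in }L^2.
\end{equation}
Thus $(f,U_if)$ lies in the weak closure of the subspace $\{(f',U_if'):f'\in\cA_i\}$, which equals its norm closure. Density of $U_i\cA_i$ follows from completeness of the rival.

\emph{Part 3.} Let $G$ be a test function of $z^{-i}$. Let $G'$ be either $\ell G$ with $\ell\in H_i^\perp$, or $\partial_\alpha G+G\,\partial_\alpha\psi_i$ with $\alpha\in N_i$. Then $G'$ is a test function of $z^{-i}$, and $E[f(Z^i)G'(Z^{-i})]=0$ for all $f\in\cA_i$. For the first choice this holds because $\ell(Z)=0$. For the second, the expectation is
\[
\int\partial_\alpha\big[f(M^ix)\,G(M^{-i}x)\,p(x)\big]\,dx=0,
\]
since $M^i\alpha=0$ and both the bracket and its derivative are integrable. By Part 1, $\tE[U_if\cdot U_{-i}G']=0$ for all $f$. By Part 2, $\tE[U_{-i}G'\mid\tZ^i]=0$. Therefore $T_\theta(fG')=0$. This is \eqref{eq:type} evaluated at $fG$, and such products span $\cA$ in case (P) and a dense subspace in case (S). QED.

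\subsection{A criterion for equivalence}

\begin{lemma}\label{lem:finish}
In the setting of Lemma \ref{lem:transfer}, let $\zeta_i$ be a vector of real functions of $z^i$, smooth in case (S) and polynomial in case (P). Let $\tilde\zeta_i$ be a vector of real measurable functions of $\tZ^i$, and suppose that
\begin{equation}\label{eq:inter}
U_i(\zeta_if)=\tilde\zeta_i\,U_if\qquad\text{for all }i\text{ and all }f\in\cA_i.
\end{equation}
Suppose also that either $\zeta_i(z^i)=z^i$ for all $i$, or the rival is centered and $\tilde\zeta_i=\tZ^i$ for all $i$. Then the structures are equivalent.
\end{lemma}

\noindent\textbf{Proof}: We first show that, for real vectors $t_j$ and $f_j\in\cA_j$,
\begin{equation}\label{eq:cf}
\tE\Big[\prod_je^{\mathrm it_j\cdot\tilde\zeta_j}\,U_jf_j\Big]=E\Big[\prod_je^{\mathrm it_j\cdot\zeta_j}f_j\Big].
\end{equation}
Iterating \eqref{eq:inter} gives $U_j(q(\zeta_j)f)=q(\tilde\zeta_j)U_jf$ for every polynomial $q$. In case (S), the power series of $e^{\mathrm it\cdot\zeta_j}f$ converges in $C_c^\infty$. Hence $U_j(e^{\mathrm it\cdot\zeta_j}f)=e^{\mathrm it\cdot\tilde\zeta_j}U_jf$, and \eqref{eq:cf} follows. In case (P), taking $f=1$ shows that $\zeta_j$ and $\tilde\zeta_j$ have the same moments. One has an exponential moment, so both do. The two sides of \eqref{eq:cf} are then real analytic in $t$ and have the same derivatives at zero, so they agree.

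By Lemma \ref{lem:transfer}.2 we may replace the pairs $(f_j,U_jf_j)$ in \eqref{eq:cf}, one at a time, by $(Q_j\phi_j,\tQ_j\phi_j)$ with $\phi_j$ bounded. Thus $(\zeta_j,X^j)_{j\le J}$ and $(\tilde\zeta_j,X^j)_{j\le J}$ have the same distribution.

Suppose that $\tilde\zeta_j=\tZ^j$ for all $j$. For bounded $\phi$, put $h=Q_i\phi-(\tQ_i\phi)\circ\zeta_i$. The equality in distribution gives
\[
E\Big[h\prod_{j\ne i}Q_j\phi_j\Big]=E\Big[\phi(X^i)\prod_{j\ne i}\phi_j(X^j)\Big]-\tE\Big[\tQ_i\phi(\tZ^i)\prod_{j\ne i}\phi_j(X^j)\Big]=0,
\]
so $h=0$ by \eqref{eq:C}. Each $Q_i\phi$ is therefore a function of $\zeta_i(Z^i)$. These functions are dense in $L^2(Z^i)$, so $Z^i$ is almost surely a function of $\zeta_i(Z^i)$, as required. This last argument uses only admissibility, so the other case follows by exchanging the structures. QED.

\subsection{Local properties of functionals}

Let $\mathcal R$ be the smooth functions on $\mathcal Z$ in case (S) and the polynomials in case (P). \emph{Points} are real in case (S). In case (P) they are complex, and subspaces are complexified. Say that $T$ \emph{vanishes at} $z$ if $hT=0$ for some $h\in\mathcal R$ with $h(z)\ne0$. In case (S) this means that $z$ is outside the support of $T$. Vanishing at $z$ is preserved by sums and by multiplication by $\mathcal R$. It is also preserved by differentiation, because $hT=0$ implies $h^2\partial_vT=0$. We use four further facts.

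\begin{enumerate}
\item[(F1)] A functional that vanishes at every point is zero. Use a partition of unity in case (S) and Hilbert's Nullstellensatz in case (P).
\item[(F2)] If $T$ has type $i$, so does $\ell T$ for $\ell\in H^\perp$, since $\partial_v\ell=0$. Also, for $\alpha\in N_i$, differentiating $hT=0$ and using \eqref{eq:type} gives $(\partial_\alpha h)T=0$.
\item[(F3)] If $T$ has type $i$ and vanishes at $z$, it vanishes at $z+M\alpha$ for $\alpha\in N_i$. In case (S), $e^{-\psi_i}T$ is invariant under this translation. In case (P), (F2) and Taylor's formula show that $\{h:hT=0\}$ is invariant under it.
\item[(F4)] Suppose that $T$ vanishes at all points outside $H$. For each $z$ there is an $r$ such that $\ell_1\cdots\ell_rT$ vanishes at $z$ for all $\ell_1,\dots,\ell_r\in H^\perp$. In case (P) this is the Nullstellensatz. In case (S), multiply by a cutoff. A compactly supported distribution of order $n$ annihilates functions whose derivatives up to order $n$ vanish on its support \citep[Theorem 2.3.3]{Hor}.
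\end{enumerate}

We also use Hadamard's lemma: a function in $\mathcal R$ or $\cA$ that vanishes on a subspace is a combination, with coefficients in the same class, of linear forms vanishing there.

\subsection{Proof of Theorem \ref{thm:three}}

\emph{Step 1. If $T$ has both type 2 and type 3, then $\ell T=0$ for all $\ell\in H^\perp$.}

Let $\mathcal I=\{h\in\mathcal R:hT=0\}$. This ideal contains $H_2^\perp+H_3^\perp$, and hence every function in $\mathcal R$ vanishing on $H_2\cap H_3$. For $\beta\in N_2$ and $\gamma\in N_3$, \eqref{eq:type} gives
\[
\partial_\beta\partial_\gamma T=(\partial_\beta\partial_\gamma\psi_3+\partial_\gamma\psi_3\,\partial_\beta\psi_2)T,\qquad
\partial_\gamma\partial_\beta T=(\partial_\beta\partial_\gamma\psi_2+\partial_\beta\psi_2\,\partial_\gamma\psi_3)T.
\]
Subtracting and applying (F2), we find $D\psi(\rho_3z)-D\psi(\rho_2z)\in\mathcal I$ for every $D\in\mathcal D_1$.

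Let $a(z)$ be the orthogonal projection of $\rho_3z-\rho_2z$ onto $N_1$. On $H_2\cap H_3$ we have $M^1\rho_2z=z^1=M^1\rho_3z$, so $a(z)=\rho_3z-\rho_2z$ there. Consequently $\mathcal I$ contains
\begin{equation}\label{eq:omega}
D\psi(\rho_2z+a(z))-D\psi(\rho_2z)=a(z)\cdot\int_0^1\nabla D\psi(\rho_2z+sa(z))\,ds.
\end{equation}
Fix a point $z$. If $a(z)\ne0$, Assumption \ref{as:int} makes one of these functions nonzero at $z$, so $T$ vanishes at $z$. If $a(z)=0$, the same assumption provides $\dim N_1$ operators $D$ whose gradients $\nabla D\psi(\rho_2z)$ are independent as linear forms on $N_1$. Cramer's rule applied to \eqref{eq:omega} then shows that each coordinate of $aT$ vanishes at $z$. By (F1), $aT=0$. Finally, $H=\{z\in H_2\cap H_3:a(z)=0\}$. So $H^\perp$ is spanned by $H_2^\perp$, $H_3^\perp$ and the coordinates of $a$, which proves the claim.

\emph{Step 2. Shared components of the signals.}

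The rival's null spaces are independent. In suitable linear coordinates, therefore, $\tilde X^*=(A_0,A_1,A_2,A_3)$, where $\tZ^i$ is an invertible linear function of the blocks other than $A_i$. Some blocks may be empty. A bounded function $\theta$ of $A_1$ is a function of $\tZ^2$ and also of $\tZ^3$. Hence $T_\theta$ has types 2 and 3.

Call a linear form $u(z^2)$ \emph{shared with signal 3} if $u(M^2x)=u'(M^3x)$ for some linear form $u'$. Then $u-u'\in H^\perp$. For $f_j\in\cA_j$, Step 1 gives
\[
\tE[\theta\cdot U_1f_1\cdot\Phi]=0,\qquad \Phi=U_2(uf_2)\,U_3f_3-U_2f_2\,U_3(u'f_3).
\]
By density, $U_1f_1$ may be replaced by any bounded function of $\tZ^1$. Since $(A_1,\tZ^1)$ determines $\tilde X^*$, it follows that $\Phi=0$ almost surely.

For $j=2,3$, choose $f_{j,n}\in\cA_j$ real with $U_jf_{j,n}\to1$ almost surely. Define $\hat u=U_2(uf_{2,n})/U_2f_{2,n}$, using the first $n$ for which the denominator is nonzero. This is a function of $\tZ^2$. From $\Phi=0$ we obtain $U_3(u'f_3)=\hat u\,U_3f_3$ for every $f_3$. Substituting back with $f_3=f_{3,n}$ gives
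\[
U_2(uf_2)=\hat u\,U_2f_2\qquad\text{for all }f_2\in\cA_2.
\]

\emph{Step 3. Conclusion.}

The same argument applies to forms shared with signal 1. Viewed as forms in $x$, the two kinds of shared forms make up $(N_2+N_3)^\perp$ and $(N_1+N_2)^\perp$. Independence of the true null spaces gives $(N_2+N_3)\cap(N_1+N_2)=N_2$. So together they span $N_2^\perp$, the space of all linear forms in $z^2$. Thus \eqref{eq:inter} holds for $i=2$ with $\zeta_2(z^2)=z^2$, and by symmetry for $i=1,3$. Lemma \ref{lem:finish} completes the proof. QED.

\subsection{Proof of Corollary \ref{cor:indep}}

Write $\psi(x)=\sum_l\eta_l(x_l)$. For almost all loadings the following three statements hold. The null spaces are independent. Every nonzero $\alpha\in N_i$ has $\alpha_l\ne0$ for some aperiodic factor $l$. There are $\beta\in N_j$ and $\gamma\in N_k$ with nonzero entries and distinct ratios $\beta_m/\gamma_m$.

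Given $\alpha$, choose such an $l$, and for $s\ge0$ put
\[
D_s=\partial_\beta^{s+1}\partial_\gamma\prod_{m\ne l}(\gamma_m\partial_\beta-\beta_m\partial_\gamma)\in\mathcal D_i.
\]
Then $D_s\psi(x)$ is a nonzero constant times $\eta_l^{(L+1+s)}(x_l)$. If $D_s\psi(x+\alpha)=D_s\psi(x)$ for all $s$, analyticity makes $\eta_l^{(L+1)}$ periodic. If $\partial_\alpha D_s\psi(x)=0$ for all $s$, it is constant. Both are excluded, so Assumption \ref{as:int} holds. QED.

\subsection{Proof of Theorem \ref{thm:sharp}}

Steps 1--4 establish, for almost every $\pi$, that
\begin{equation}\label{eq:rigid}
T_j\text{ has type }j\text{ for each }j,\quad \sum_jT_j=0\qquad\Longrightarrow\qquad \ell T_j=0\ \text{ for all }j\text{ and }\ell\in H^\perp.
\end{equation}

We use an elementary elimination principle. Let $A(y)$ be a matrix of real polynomials and $c$ a constant row vector. Suppose that, for almost every real $y$, $A(y)s=0$ implies $cs=0$. Appending $c$ then does not raise the rank of $A$ over the field of rational functions. Clearing denominators gives
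\begin{equation}\label{eq:elim}
\Delta(y)\,c=b(y)A(y)
\end{equation}
with $b$ polynomial and $\Delta$ a nonzero polynomial. This identity remains valid when the entries of $y$ are elements of $\mathcal R$, and it can be applied to vectors $s$ of functionals.

\emph{Step 1. Elimination away from $H$.}

Let $T_j$ have type $j$, and put $\nabla^j_v=\partial_v-\partial_v\psi_j$. Define formal power series in $v\in\R^L$ by
\[
\sigma_j(v)=\sum_{r\ge0}\frac{(\nabla_v^j)^rT_j}{r!},\qquad
P_j(v)=\exp\sum_{r\ge1}\frac{\partial_v^r\psi_j}{r!}.
\]
For fixed $j$, the operators $\nabla^j_v$ commute and are linear in $v$, and $\nabla_\alpha^jT_j=0$ for $\alpha\in N_j$. So $\sigma_j$ is a series in $M^jv$, with constant term $T_j$. Leibniz's rule gives $\sum_r\partial_v^rT_j/r!=P_j\sigma_j$. Hence, if $\sum_{j\in S}T_j=0$ for some index set $S$,
\begin{equation}\label{eq:series}
\sum_{j\in S}P_j(v)\,\sigma_j(v)=0.
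\end{equation}

Truncate \eqref{eq:series} at degree $k$. The result is a homogeneous linear system in the coefficients of the $\sigma_j$. There are only $O(k^{L-1})$ unknowns, because $K_j<L$. Its matrix is polynomial in the derivatives of $\psi$ of orders $1,\dots,k$ at the points $\rho_jz$.

Regard these derivatives as free real variables, separately for each $j$, and consider a real solution with $\sigma_i(0)\ne0$. It satisfies $P_i=-\sum_{j\ne i}P_j\sigma_j/\sigma_i$ up to degree $k$. With the other $P_j$ fixed, the coefficients of $\log P_i$ are thus rational functions of $O(k^{L-1})$ parameters. They number $\binom{k+L}{L}-1$, so for large $k$ they lie in a null set. The set of variables admitting such a solution is semialgebraic, and it is null by Fubini's theorem. By \eqref{eq:elim}, there is a nonzero polynomial $\Delta_{S,i}$ such that
\begin{equation}\label{eq:DS}
\sum_{j\in S}T_j=0\quad\Longrightarrow\quad\Delta_{S,i}[\rho_jz:j\in S]\;T_i=0.
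\end{equation}
Here and below, brackets mean evaluation at the derivatives of $\psi$ at the listed points.

\emph{Step 2. Elimination on $H$.}

We construct a nonzero polynomial $\Delta_0$ with the following property. Let $T_j$ have type $j$, with $\sum_jT_j=0$. Suppose that $\Delta_0[\rho_1z_0]\ne0$ and that $\ell\ell'T_j$ vanishes at $z_0$ for all $j$ and $\ell,\ell'\in H^\perp$. Then $\ell T_j$ vanishes at $z_0$ for all $j$ and $\ell\in H^\perp$.

Work modulo functionals vanishing at $z_0$. The coordinates of $\delta_j=\rho_j-\rho_1$ lie in $H^\perp$. Forms in $H^\perp$ commute with $\nabla^j_v$, so a product of two of them annihilates each coefficient of $\sigma_j$. Put $\Psi(v)=\sum_{r\ge2}\partial_v^r\psi_1/r!$. Taylor's formula in $\delta_j$ gives
\[
P_j\sigma_j=P_1\,(1+\delta_j\cdot\nabla\Psi(v))\,\sigma_j,
\]
where the gradient is taken in $v$. Dividing \eqref{eq:series} by $P_1$ yields
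\begin{equation}\label{eq:first}
\sum_j\sigma_j(v)+\xi(v)\cdot\nabla\Psi(v)=0,\qquad \xi=\sum_j\xi_j,\quad \xi_j=\delta_j\sigma_j.
\end{equation}

Treat $\sigma_j$ and $\xi_j$ as separate unknown series in $M^jv$, and truncate at degree $k$. This is again a linear system with $O(k^{L-1})$ unknowns. Its matrix is polynomial in the coefficients of $\Psi$ of degrees $2,\dots,k+1$. Suppose that a real solution has nonzero $l$th coordinate of $\xi(0)$. We can then solve \eqref{eq:first} for $\partial\Psi/\partial v_l$. By induction on the power of $v_l$, these coefficients of $\Psi$ are rational functions of the unknowns and of the restriction of $\Psi$ to $v_l=0$. That is $O(k^{L-1})$ parameters for order $k^L$ coefficients, so the possible $\Psi$ form a null set for large $k$. Apply \eqref{eq:elim} to each coordinate of $\xi(0)$, and let $\Delta_0$ be the product of the resulting polynomials. Since $\Delta_0[\rho_1z_0]\ne0$, we obtain
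\[
\xi(0)=\sum_j\delta_jT_j=0.
\]

It follows that
\[
\sum_j(z-M\rho_jz)T_j=(z-M\rho_1z)\sum_jT_j-M\sum_j\delta_jT_j=0.
\]
All blocks of $z-M\rho_jz$ other than block $j$ belong to $H_j^\perp$ and so annihilate $T_j$. The summands on the left therefore occupy different blocks, and each is zero. Since $\ell(z)=\ell(z-M\rho_jz)$ for $\ell\in H^\perp$, we conclude that $\ell T_j$ vanishes at $z_0$.

Fix $k$, depending only on $J$ and $L$, large enough for Steps 1 and 2.

\emph{Step 3. A condition that holds for almost every $\pi$.}

Fix nonzero vectors $\alpha_i\in N_i$, and consider the following condition.
\begin{quote}
(G) Let $\Delta$ be any of the polynomials constructed above, involving $s\le J$ points. For every $i$ and all distinct points $x_1,\dots,x_s$, there is a real $t$ with $\Delta[x_1+t\alpha_i,\dots,x_s+t\alpha_i]\ne0$.
\end{quote}
Let $R=JL+1$ and $d=JR(k+2)$. If (G) fails at $x_1,\dots,x_s$, choose rationals $t_1,\dots,t_R$ such that the $sR$ points $x_m+t_r\alpha_i$ are distinct. There are countably many choices of $(\Delta,i,t_1,\dots,t_R)$, so it suffices to treat one.

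Restrict $(x_1,\dots,x_s)$ to the open set where these $sR$ points are distinct. By Hermite interpolation and $w>0$, the derivatives of $\psi^0+w\pi$ of orders $1,\dots,k+1$ at these points form a surjective affine function of $\pi$. The map from $(x_1,\dots,x_s,\pi)$ to these derivatives is therefore a submersion. The $R$ equations
\[
\Delta[x_1+t_r\alpha_i,\dots,x_s+t_r\alpha_i]=0,\qquad r=1,\dots,R,
\]
involve disjoint groups of derivatives. So their solutions $(x_1,\dots,x_s,\pi)$ form a finite union of submanifolds of codimension at least $R>sL$. Its projection onto the space of $\pi$ is null. In case (P), the same count over $\mathbb C$ places the projection in a proper algebraic subset, whose real points are null. Hence (G) holds for almost every $\pi$.

\emph{Step 4. Condition (G) implies \eqref{eq:rigid}.}

First let $z_0\notin H$, and put $S=\{j:z_0\in H_j\}$. For each $j\notin S$, choose $\ell_j\in H_j^\perp$ with $\ell_j(z_0)\ne0$. Then $\ell_jT_j=0$, so $T_j$ vanishes at $z_0$. Let $\lambda=\prod_{j\notin S}\ell_j$. The functionals $\lambda T_j$, $j\in S$, keep their types and sum to zero. The points $\rho_jz_0$, $j\in S$, are distinct, because if two of them equaled $x$ we would have $z_0=Mx$. For $i\in S$, (G) and \eqref{eq:DS} show that $\lambda T_i$ vanishes at some point $z_0+tM\alpha_i$. By (F3) it vanishes at $z_0$, and so does $T_i$. Thus every $T_j$ vanishes outside $H$.

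Now let $z_0=Mx$ and fix $i$. By (G), choose $t$ with $\Delta_0[x+t\alpha_i]\ne0$, and put $z_1=z_0+tM\alpha_i$. By (F4), there is a least $r\ge1$ such that all the functionals $\ell_1\cdots\ell_rT_j$ vanish at $z_1$. If $r\ge2$, Step 2 applied to the families $(\ell_1\cdots\ell_{r-2}T_j)_j$ shows that $r-1$ also works. Hence $r=1$, and $\ell T_i$ vanishes at $z_1$ for $\ell\in H^\perp$. By (F3) it vanishes at $z_0$. It therefore vanishes everywhere, and (F1) gives \eqref{eq:rigid}.

\emph{Step 5. Comparison with a rival.}

Take a centered admissible rival. Let $\theta$ be a coordinate of $\tZ^i$, let $\chi$ be its estimator, and put $m=Q_i\chi$. By \eqref{eq:rank} for the rival, $\theta+\sum_{j\ne i}\theta_j=0$ for some linear functions $\theta_j$ of $\tZ^j$. All these variables have finite moments of all orders, because they have unbiased estimators. Lemma \ref{lem:transfer}.3 and \eqref{eq:rigid} show that $H^\perp$ annihilates $T_\theta$. By Hadamard's lemma, $T_\theta(F)$ depends only on the restriction of $F$ to $H$.

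For every test function $G$ of $z^{-i}$,
\begin{equation}\label{eq:m}
\tE[\theta\,U_{-i}G]=E[m(Z^i)\,G(Z^{-i})].
\end{equation}
For product functions, both sides are the mean of $\chi$ times a product of estimators. The general case follows by linearity and continuity.

Given $f\in\cA_i$, put $G'=(f\circ M^i\rho_i)\,G$, a test function of $z^{-i}$. Let $c_n$ be the cutoffs in \eqref{eq:weak} in case (S), and let $c_n=1$ in case (P). For large $n$, the functions $f(z^i)G$ and $c_n(z^i)G'$ agree on $H$. Using \eqref{eq:weak}, \eqref{eq:m} and Lemma \ref{lem:transfer}.1, we obtain
\[
\tE[\theta\,U_if\,U_{-i}G]=\lim_n\tE[\theta\,U_ic_n\,U_{-i}G']=E[mG']=E[mfG]=\tE[U_i(mf)\,U_{-i}G].
\]
By Lemma \ref{lem:transfer}.2 and \eqref{eq:C}, $\theta\,U_if=U_i(mf)$. Collecting coordinates gives \eqref{eq:inter} with $\tilde\zeta_i=\tZ^i$, and Lemma \ref{lem:finish} applies. QED.

\subsection{Proofs of Propositions \ref{prop:int} and \ref{prop:rank}}

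We begin with Proposition \ref{prop:rank}. Choose $v\ne0$ with $M^{-i}v=0$, so that $e=M^iv\ne0$. Let $b\ge0$ be a nonzero smooth function on $\R^{K_i}$ whose support has diameter less than $|e|$. Define
\[
Vf(z)=\frac{f(z)+b(z)f(z+e)}{1+b(z)},\qquad
\tilde p(x)=(1+b(M^ix))\,p(x)-b(M^ix-e)\,p(x-v).
\]
Set $\tQ_i=VQ_i$ and leave the other measurements unchanged. The operator $V$ is a Markov kernel. Since $\psi$ is Lipschitz, $\tilde p>0$ when $b$ is small. With $z=M^ix$,
\[
\tilde p(x)\,Vf(z)=p(x)f(z)+b(z)p(x)f(z+e)-b(z-e)p(x-v)f(z).
\]
The last two terms cancel when integrated against any bounded function of $M^{-i}x$. So $\tilde p$ is a density, and we have constructed a rival.

The operator $V$ is a bijection of $C_b^\infty$, with inverse $f\mapsto(1+b)f-bf(\cdot+e)$. Hence the rival satisfies Assumption \ref{as:reg}(S). Also, $V$ maps $z-b(z)e$ to $z$, which gives the claim about centering.

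Equivalence would imply that $Q_i\phi(Z^i)$ and $\tQ_i\phi(\tZ^i)$ have the same distribution for every estimator $\phi$. Let $\phi$ estimate a real $f\in C_b^\infty$ with $f(z+e)\ne f(z)$ somewhere on $\{b>0\}$. Strict Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\tE[(Vf)^2]<\tE[V(f^2)]=E[f^2].
\end{equation}
So the structures are not equivalent.

For Proposition \ref{prop:int}, choose a unit vector $\alpha\in N_1$ and a linear form $a$ with $a(\alpha)=1$ that vanishes on $N_2+N_3$. In case (a) take $a(x)=\alpha\cdot x$. Then $a(x)$ is a function of $z^2$ and also of $z^3$. Let $\beta\ge0$ be a small nonzero smooth function supported in $(0,1)$, and put
\[
b=\beta(a(x)),\qquad b'=\beta(a(x)-1)\,\frac{p(x-\alpha)}{p(x)}.
\]
Here $b$ is a $C_b^\infty$ function of $z^2$, and $bb'=0$. Moreover, $b'$ is a $C_b^\infty$ function of $z^3$. In case (a) this holds because the density ratio is $e^{a(x)-1/2}$. In case (b) it holds because $M^3$ is invertible and $\nabla\psi\in C_b^\infty$. Define $\tilde p=p\,(1+b)(1-b')$ and
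\[
V_2f=\frac{f+b\,f(\cdot+M^2\alpha)}{1+b},\qquad V_3f=\frac{f-b'f(\cdot-M^3\alpha)}{1-b'}.
\]
Set $\tQ_1=Q_1$, $\tQ_2=V_2Q_2$ and $\tQ_3=V_3Q_3$. A fixed shift changes a Laplace density by a bounded factor, so $\tQ_3$ is a Markov kernel when $\beta$ is small.

Write bounded functions $f_j$ of $z^j$ as functions of $x$. Since $bb'=0$,
\begin{align*}
\int\tilde p\,f_1\,V_2f_2\,V_3f_3\,dx-\int p\,f_1f_2f_3\,dx
={}&\int\beta(a(x))\,p(x)f_1(x)f_2(x+\alpha)f_3(x)\,dx\\
&-\int\beta(a(x)-1)\,p(x-\alpha)f_1(x)f_2(x)f_3(x-\alpha)\,dx.
\end{align*}
The right side is zero, by the substitution $x\mapsto x+\alpha$ in the last integral and $M^1\alpha=0$. Thus we again have a rival.

The numerator of each $V_j$ is the identity plus an operator whose square is zero. So $V_2$ and $V_3$ are bijections of $C_b^\infty$, and the rival satisfies Assumption \ref{as:reg}(S) and is admissible. They map $z^2-bM^2\alpha$ to $z^2$ and $z^3-b'M^3\alpha$ to $z^3$, so the rival's signals have unbiased estimators. Inequality \eqref{eq:jensen}, applied to $V_2$, shows that it is not equivalent to the truth. QED.

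\end{document}
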